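# How many acyclicity inequalities can be left out? A threshold for characteristic imsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený's integer linear program for learning a Bayesian network structure over $n$ variables has an *acyclicity inequality* for every set of at least four variables. These inequalities are meant to be withheld at first and added when needed. We show that withholding them makes the problem strictly harder.

Keep only the inequalities for sets of at most $k$ variables. The convex hull of the integer solutions then has an extended formulation of size $2^{O(n)}$, which is polynomial in the length of the characteristic imset, if and only if $n-k=O(n/\log n)$. The least size is $2^{\Theta(n^2)}$ for every fixed $k$, and $2^{\Theta(n+(n-k)\log n)}$ for $k\ge 0.95n$. These results are unconditional. Under the exponential time hypothesis, the same threshold governs the running time, even for the BIC score and even after pruning.

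**Keywords:** learning Bayesian network structure; characteristic imset; integer linear programming; acyclicity inequalities; extension complexity; exponential time hypothesis.

## 1 Introduction

Score-based learning of a *Bayesian network* structure asks for an acyclic directed graph over $n$ variables that best fits a database. The usual scores are affine functions of the *characteristic imset*, a zero-one vector with about $2^n$ components. Studený [17] added codes of arrowheads to this vector and described the resulting vectors by linear inequalities; see also [18]. This turns learning into an *integer linear programming* (ILP) problem.

The troublesome inequalities in [17] are those that forbid cycles. The procedure in § 9.1 of [17] therefore solves the ILP problem without them and adds violated ones afterwards. Acyclicity constraints are also generated on demand in the family-variable approach [10, 3] and in recent solvers [6].

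For the complete problem, dynamic programming takes time $2^{O(n)}$ [12]. Facets of the associated polytopes are studied in [3, 2], and finding a violated cluster inequality at a fractional point is NP-hard [3]. The complexity of the *intermediate* ILP problems does not seem to have been examined. The closest result we know is the NP-hardness of destroying all cycles of a given length by few edge deletions [19]. It does not separate the intermediate problems from the complete one, which is NP-hard as well.

In this paper we separate them and locate the threshold at which the gap closes. For example, at $k=\lceil 0.95n\rceil$ fewer than $2^{0.29n}$ of the roughly $2^n$ acyclicity inequalities are missing. Yet the size of an exact linear description has already risen from $2^{\Theta(n)}$ to $2^{\Theta(n\log n)}$.

The question is made precise in § 3. The lower bound (§ 4) uses forbidden short cycles to pass information between parent sets, and then applies a theorem of Kothari, Meka and Raghavendra [14]. The upper bound (§ 5) rests on a decomposition of graphs whose directed cycles and holes are all very long. Running times are treated in § 6.

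## 2 Preliminaries

Let $N$ be a set of $n\ge3$ nodes. The symbol $\log$ denotes the binary logarithm.

### 2.1 Graphical concepts

In a *hybrid graph* over $N$, two distinct nodes are joined by at most one edge, either an *arrow* $i\to j$ or a *line* $i-j$. A *flag* is an induced subgraph $i\to j-l$. A cycle is *semi-directed* if it has an arrow and all its arrows point the same way around it. It is *directed* if, moreover, it has no line. A *hole* is a chordless cycle of at least four lines, and an undirected graph without holes is *chordal*. The *components* of a hybrid graph are the connected components formed by its lines.

Suppose that $H$ has no flag and no semi-directed cycle of length 3. Then $i\to j-l$ implies $i\to l$, so

$$\text{all nodes of a component have the same parents.}\tag{1}$$

In particular, no arrow lies inside a component. Conversely, a hybrid graph satisfying (1) has no flag. Each of its semi-directed cycles yields a directed cycle that is no longer, by repeatedly replacing $i\to j-l$ with $i\to l$.

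We use two standard facts about chordal graphs. Gluing two of them along a complete set gives a chordal graph. Also, every complete set is an initial segment of a *perfect ordering*, in which the earlier neighbours of each node form a complete set.

### 2.2 Codes and inequalities

A *super-terminal component* of the induced subgraph $H_S$ is a non-empty set $T\subseteq S$ whose nodes are pairwise joined by lines and have every node of $S\setminus T$ as a parent. There is at most one. The *code* of $H$ is the zero-one vector $(\mathsf a_H,\mathsf c_H)$ given by

- $\mathsf a_H(i\to j)=1$ iff $i\to j$ in $H$,
- $\mathsf c_H(S)=1$ iff $H_S$ has a super-terminal component, for $|S|\ge2$.

The system in § 3.2 of [17] consists of non-negativity, consistency and extension inequalities, which we call *local*, and of the *acyclicity inequalities*

$$\sum_{T\subseteq S,\ |T|\ge2}(-1)^{|T|}\,\mathsf c(T)\le |S|-1\qquad\text{for } S\subseteq N,\ |S|\ge4.\tag{2}$$

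All we need to know about this system is the following result of [17] (Lemmas 4.2 and 5.3, with § 2.3).

**Lemma 2.1** *The integer solutions of the local inequalities are the codes of hybrid graphs with no flag and no semi-directed cycle of length 3. Such a code satisfies all of (2) iff the graph has no semi-directed cycle and no hole.*

By Theorem 5.2 of [17], the same holds if the sum in (2) is restricted to $|T|\le3$. Our results therefore apply to both versions.

### 2.3 Size of a linear description

The *extension complexity* $\operatorname{xc}(\mathbf P)$ of a polytope $\mathbf P$ is the least number of inequalities describing a polyhedron that has $\mathbf P$ as an affine image. It is at least $\dim\mathbf P$, and it does not grow on passing to a face or an affine image. Two further properties are needed.

- The convex hull of $\mathbf P_1\cup\dots\cup\mathbf P_m$ has extension complexity at most $\sum_j(\operatorname{xc}(\mathbf P_j)+1)$ [1].
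- Evaluate affine functions that are non-negative on $\mathbf P$ at points of $\mathbf P$. The resulting matrix has non-negative rank at most $\operatorname{xc}(\mathbf P)+1$ [20].

For $f:\{\pm1\}^m\to[0,\infty)$, let $\deg f$ be its polynomial degree. Let $\deg_+f$ be the least $e$ such that $f$ is a sum of non-negative functions of at most $e$ variables each.

**Lemma 2.2** ([14], Theorem 1.7) *There are constants $\gamma_0>0$ and $\kappa_0\ge1$ with the following property. Let $f:\{\pm1\}^m\to[0,\infty)$ have mean 1, and let $b\ge\kappa_0\log m$. Then, for a suitable $\psi:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$, the matrix with entries $f(\psi(x_1,y_1),\dots,\psi(x_m,y_m))$ has non-negative rank at least*
$$2^{\gamma_0 b\,(\deg_+(f+1/m)-8\deg f)}.$$

**Lemma 2.3** ([5, 16]) *There are an integer $\Delta$ and $\alpha>0$ such that, for all large $m$, some system of $\Delta m$ equations $z_iz_jz_l=\pm1$ (with $i,j,l$ distinct) has two properties.*

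- *Every $z\in\{\pm1\}^m$ violates at least a quarter of the equations.*
- *Some linear functional $\tilde E$ with $\tilde E1=1$ is non-negative on all non-negative functions of at most $\alpha m$ variables, and vanishes on the indicator of violating any one equation.*

## 3 What is the question?

### 3.1 The truncated problems

For $3\le k\le n$, the *$k$-truncated problem* is to maximize a linear function of $\mathsf c$ over the integer solutions of the local inequalities and of (2) for $|S|\le k$. The case $k=3$ is the first iteration of the procedure in [17]. The case $k=n$ is the learning problem itself.

**Definition 3.1** Let $\mathcal H_k$ be the class of hybrid graphs over $N$ without flags in which all semi-directed cycles and all holes are longer than $k$. Put
$$\mathbf P_{n,k}=\operatorname{conv}\{(\mathsf a_H,\mathsf c_H);\ H\in\mathcal H_k\},\qquad \mathbf C_{n,k}=\operatorname{conv}\{\mathsf c_H;\ H\in\mathcal H_k\}.$$

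The code of $H_S$ is a restriction of the code of $H$. By Lemma 2.1 applied to each $S$ with $|S|\le k$, the feasible points of the $k$-truncated problem are exactly the codes of graphs in $\mathcal H_k$.

The question is: *for which $k$ can this problem be replaced by a linear program of size polynomial in the length of the code?*

### 3.2 What is the answer?

Throughout, put
$$s=n-k,\qquad \lambda(n,k)=n+\frac{n\,s\log k}{k}.$$
Both polytopes have extension complexity $2^{\Omega(\lambda(n,k))}$ for all $k$ (Theorem 4.1). This is tight when $k$ is fixed and when $k\ge0.95n$. Hence polynomial size is possible exactly when $s=O(n/\log n)$ (Theorem 5.2).

Since $\operatorname{xc}(\mathbf C_{n,k})\le\operatorname{xc}(\mathbf P_{n,k})$, we prove lower bounds for $\mathbf C_{n,k}$ and upper bounds for $\mathbf P_{n,k}$.

## 4 Lower bound

### 4.1 Auxiliary observations

We first put a hard polytope into a convenient shape.

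**Definition 4.1** A *$(p,q,\beta)$-table* is a set $\mathcal X$ of $p\times q$ arrays over $\{0,\dots,2^\beta-1\}$ specified by arbitrary conditions on single rows and by equalities between cells lying in the same column. Encode an array by the indicators of the events "row $i$ equals $z$", for all $i$ and $z$. Let $\mathbf R(\mathcal X)$ be the convex hull of these encodings.

Every sum of functions of single rows is thus a linear function on $\mathbf R(\mathcal X)$.

**Lemma 4.1** *Consider variables with values in $\{0,\dots,2^\beta-1\}$, covered by at most $p\lfloor q/(4h)\rfloor$ sets of at most $h$ variables each. There is a $(p,q,\beta)$-table whose arrays correspond bijectively to the assignments, such that the values in each set can be read from one row.*

**Proof:** Distribute the sets among the rows so that each row holds at most $q/4$ variables. For every variable, link the rows holding it into a path, using a loop if there is only one such row. A row meets at most $q/2$ links. Hence the links can be coloured greedily with the $q$ columns so that links at a common row get distinct colours.

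A link of colour $j$ reserves, for its variable, the cells of its end rows in column $j$. Require these cells to be equal. Within each row, require that cells reserved for the same variable are equal and that unreserved cells are zero. □

**Lemma 4.2** *There are constants $\kappa,\gamma>0$ such that, whenever $p\ge\kappa$, $1\le\beta\le\log(pq)$ and $q\beta\ge\kappa\log(pq)$, some $(p,q,\beta)$-table $\mathcal X$ has $\operatorname{xc}(\mathbf R(\mathcal X))\ge2^{\gamma pq\beta}$.*

**Proof:** Put
$$b=\lceil\kappa_0\log(pq)\rceil,\qquad h=3\lceil b/\beta\rceil\le 6b/\beta,\qquad m=\big\lfloor p\lfloor q/(4h)\rfloor/\Delta\big\rfloor.$$
If $\kappa$ is large, then $4h\le q$ and $m$ is large. Moreover, $m\le pq$ and $mb=\Omega(pq\beta)$.

Take the system from Lemma 2.3, let $\nu(z)$ be the fraction of equations violated by $z$, and put $f=4\nu-1$. Then $f$ is non-negative, has mean 1, and has degree at most 3. Since $\tilde E(f+1/m)<0$, we have $\deg_+(f+1/m)>\alpha m$.

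Represent each $x_i\in\{0,1\}^b$ by $\lceil b/\beta\rceil$ variables, ignoring surplus bits. Each equation then concerns $h$ variables. Let $\mathcal X$ be the table that Lemma 4.1 gives for these sets.

For fixed $y$, the function $x\mapsto f(\psi(x_1,y_1),\dots,\psi(x_m,y_m))$ is non-negative and is a sum of functions of single rows. So it is a non-negative affine function on $\mathbf R(\mathcal X)$. Lemma 2.2 gives $\operatorname{xc}(\mathbf R(\mathcal X))+1\ge2^{\gamma_0b(\alpha m-24)}$. □

### 4.2 Tracks and tokens

The next construction makes two parent sets share information.

**Definition 4.2** Let $1\le L\le\ell-2$ and $\ell\le k$. A *track* with $L$ *gates* and *span* $\ell$ is a directed path $z_1\to\dots\to z_{L+\ell-2}$. Gate $j\in\{1,\dots,L\}$ has *entry* $z_j$ and *exit* $z_{j+\ell-2}$.

A *frame* is a directed graph over $N$ built from disjoint tracks and further nodes called *tokens*.

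- For every token $u$ and every gate there are two *optional* arrows, one from $u$ to the entry and one from the exit to $u$.
- Every token and every entry has two additional parents, its *anchors*, which have no other neighbours.

All remaining nodes are isolated. The arrows of tracks and the arrows from anchors are *mandatory*.

A *valuation* gives each token, on each track, a value $x\in\{0,\dots,L\}$. Its graph has all mandatory arrows, the arrows from the token to the entries $j\le x$, and the arrows to the token from the exits $j>x$.

The *view* of a token is its list of values. Entry $j$ of a track *sees* the tokens with value at least $j$ on that track, and this set is its view. In both cases the view is encoded by the node's optional parents. *Rules* prescribe a set of allowed views for each token and each entry. A valuation obeying them is *admissible*.

Every directed cycle in the graph of a valuation consists of *passages*, each leading from a token along one track to a token. Observe that

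$$\text{a passage from entry } j \text{ to exit } i \text{ has } \ell+i-j \text{ arrows,}\tag{3}$$

and that $i>j$ if the passage starts and ends at the same token.

**Lemma 4.3** *Suppose that no admissible valuation produces a directed cycle of length at most $k$. Then there is an affine function $\pi$ such that, for $H\in\mathcal H_k$, one has $\pi(\mathsf c_H)=0$ if $H$ is the graph of an admissible valuation, and $\pi(\mathsf c_H)\ge1$ otherwise.*

*Thus the admissible valuations give the vertices of a (possibly empty) face of $\mathbf C_{n,k}$. On this face, the indicator of any view of any node is linear in $\mathsf c$. These functions and $\pi$ have integer coefficients of absolute value $2^{O(n)}$, computable from the rules in time $2^{O(n)}$.*

**Proof:** By assumption, the graphs of admissible valuations belong to $\mathcal H_k$. We single them out in three steps.

*Step 1.* Require $\mathsf c(\{i,j\})=0$ for pairs non-adjacent in the frame, and $\mathsf c(\{i,j\})=1$ for mandatory arrows.

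*Step 2.* Let $v$ be a token or an entry, and fix one of its anchors $v^\circ$. Let $i$ be any other parent of $v$ in the frame. After Step 1, $\mathsf c_H(\{i,v,v^\circ\})=1$ iff $i\to v\leftarrow v^\circ$ in $H$. Hence $\mathsf c(\{i,v,v^\circ\})\le\mathsf c(\{i,v\})$ is valid, and we require equality. This orients the edge between $i$ and $v$, if present, as in the frame. Taking the second anchor for $i$ also gives $v^\circ\to v$.

For a track node $z_j$ with $j>L$, choose a mandatory parent $y$ of $z_{j-1}$ and require $\mathsf c(\{y,z_{j-1},z_j\})=0$. By induction, $y\to z_{j-1}$ in $H$. The requirement excludes $z_j\to z_{j-1}$, and a line would form a flag. So $z_{j-1}\to z_j$.

The graphs remaining are exactly the members of $\mathcal H_k$ that are subgraphs of the frame and contain all mandatory arrows. For these graphs and any set $B$ of optional parents of $v$,
$$\mathsf c_H(B\cup\{v,v^\circ\})=1\iff B\subseteq pa_H(v).$$
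By Möbius inversion, the indicator that the optional parents of $v$ in $H$ form exactly $B$ is linear in $\mathsf c$.

*Step 3.* The two optional arrows between a token $u$ and a gate cannot both occur, since they would close a cycle of length $\ell\le k$. So $\mathsf c(\{u,z_j\})+\mathsf c(\{u,z_{j+\ell-2}\})\le1$ is valid, and we require equality. We also set to zero the indicator of every parent set that does not encode an allowed view. Exactly the admissible valuations remain.

Each step imposes equality in inequalities that are valid after the preceding steps. Let $\pi_1,\pi_2,\pi_3$ be the sums of their slacks. Let $M=2^{O(n)}$ be an integer exceeding $|\pi_2|$ and $|\pi_3|$ on all zero-one vectors. Then $\pi=M^2\pi_1+M\pi_2+\pi_3$ has the stated property. □

### 4.3 Proof of the lower bound

When $k$ is small compared with $n$, there is room for many tracks of span $k$.

**Lemma 4.4** *Let $1\le2^\beta-1\le k/2$ and $3p+3qk\le n$. For every $(p,q,\beta)$-table $\mathcal X$, the polytope $\mathbf R(\mathcal X)$ is a linear image of a face of $\mathbf C_{n,k}$.*

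**Proof:** Take a token for each row. For each column take a track of span $k$ with $L=2^\beta-1$ gates. Including anchors, this uses $3p+q(k-2+3L)\le n$ nodes.

Valuations are now arrays. Let each token impose the condition on its row. For an equality between two cells of a column, let every entry of that track see both of the respective tokens or neither. The admissible valuations are then the members of $\mathcal X$.

By (3), a cycle with one passage is longer than $k$. A cycle with more passages has length at least $2(k-L+1)>k$. So Lemma 4.3 applies. □

When $k$ is close to $n$, only one track of span $k$ fits. We use it for the rows and add short tracks for the columns. The tokens then encode permutations. To pass from permutations to arbitrary symbols we guess the multiplicities of the symbols, an idea taken from the reduction for subgraph isomorphism in [4].

**Lemma 4.5** *Let $L\ge2$ be a power of two with $L\le k-2$ and $13L^2\le s$. Every $(L,L\log L,1)$-table $\mathcal X$ is a union of at most $4^{L^2}$ sets $\mathcal X_\sigma$ such that each $\mathbf R(\mathcal X_\sigma)$ is a linear image of a face of $\mathbf C_{n,k}$.*

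**Proof:** Group the columns into blocks of $\log L$. Then $\mathcal X$ becomes a set of $L\times L$ arrays over an ordered alphabet of size $L$, specified by conditions on single rows and single columns. The cells $(x,y)\in\{1,\dots,L\}^2$ fall into $L$ *diagonals* according to $y-x \bmod L$.

Give every diagonal $L$ *coins*, and every coin three tokens. Fix a labelling $\sigma$ of the coins by symbols that is non-decreasing on the coins of each diagonal. There are $\binom{2L-1}{L}^L\le4^{L^2}$ such labellings.

*The frame.* Take one *long* track with $L$ gates and span $k$. Take $L$ *short* tracks, each with one gate and span $L+1$. Including anchors, the number of nodes used is
$$9L^2+(k-2+3L)+L(L+2)\le k+13L^2\le n.$$
A token has *position* $(x,y)\in\{0,\dots,L\}^2$ if its value on the long track is $x$, and its value on the $j$-th short track is 1 exactly for $j\le y$. Entry $j$ of the long track then sees the tokens with $x\ge j$. The entry of the $j$-th short track sees those with $y\ge j$.

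*The rules.* The three tokens of a coin must have positions of the forms $(x,y)$, $(x-1,y)$ and $(x,y-1)$, respectively, each for some cell $(x,y)$ of the coin's diagonal. Every entry of the long track must see the first token iff it sees the third. Every entry of a short track must see the first token iff it sees the second. Either coordinate determines a cell of a diagonal, so all three tokens refer to the same cell. We say that the coin *lies* there.

Entry $x$ of the long track can identify the coins in row $x$: it sees their first token but not their second. Similarly, the entry of short track $y$ can identify the coins in column $y$: it sees their first token but not their third. Let each of these entries require that its row or column contains one coin from every diagonal, and that the labels satisfy the condition of $\mathcal X$ for that row or column.

An admissible valuation thus puts one coin in every cell and displays an array of $\mathcal X$. Row $x$ of the array is determined by the view of entry $x$ of the long track. Let $\mathcal X_\sigma$ be the set of arrays so displayed. Every array of $\mathcal X$ belongs to some $\mathcal X_\sigma$, as one sees by sorting the symbols on each diagonal.

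*The cycles.* A passage along a short track strictly decreases the second coordinate of the position. Hence every cycle has a passage along the long track. It has only one, because all such passages contain $z_L$. If there is no other passage, the cycle is longer than $k$ by (3). Otherwise its length is at least $(k-L+1)+(L+1)>k$. So Lemma 4.3 applies. □

Combining the two constructions gives the lower bound.

**Theorem 4.1** *For all $3\le k\le n$ one has $\log\operatorname{xc}(\mathbf C_{n,k})=\Omega(\lambda(n,k))$, with an absolute implied constant.*

**Proof:** For each $S$ with $|S|\ge2$, take the graph whose arrows lead to one node of $S$ from all its other nodes. The vectors $\mathsf c_H$ of these graphs form a triangular system, and the empty graph gives $0$. Hence $\operatorname{xc}(\mathbf C_{n,k})\ge2^n-n-1$. This settles bounded $n$ and the case $s<\sqrt n$. Assume now that $n$ is large and $s\ge\sqrt n$. Fix $\delta=\min\{1/7,\,1/(100\kappa)\}$.

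If $k\le\delta n$, put $p=\lfloor n/6\rfloor$, $q=\lfloor n/(6k)\rfloor$ and $\beta=\lfloor\log(k/2+1)\rfloor$. Then $\beta\le\log p$. Since $(\log x)/x$ decreases for $x\ge3$,
$$q\beta\ge\frac{n\log k}{36k}\ge\frac{\log(\delta n)}{36\delta}\ge\kappa\log(pq).$$
Lemmas 4.2 and 4.4 give $\log\operatorname{xc}(\mathbf C_{n,k})\ge\gamma pq\beta=\Omega(\lambda(n,k))$.

If $k>\delta n$, then $\lambda(n,k)=O(n+s\log n)$. Let $L$ be the largest power of two with $13L^2\le s$. Lemmas 4.2 and 4.5 give
$$2^{\gamma L^2\log L}\le4^{L^2}\big(\operatorname{xc}(\mathbf C_{n,k})+1\big).$$
Hence $\log\operatorname{xc}(\mathbf C_{n,k})=\Omega(s\log s)=\Omega(s\log n)$. Together with the dimension bound, this proves the claim. □

**Remark** All the faces used above consist of directed graphs, and for these $\mathsf c_H$ is a linear function of the family variables. So Theorem 4.1 also holds for the integer hull of the program in [10, 3] with the cluster inequalities for $2\le|S|\le k$.

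## 5 Upper bound

### 5.1 Auxiliary lemmas

A *scheme* of size $m$ is a sequence $X_1,\dots,X_m$ of sets of vectors. Each $X_j$ is a singleton, the union of two earlier sets, or their Minkowski sum. The *cost* of a set is the least size of a scheme ending in it. Empty sets arising below are discarded.

The first lemma is the familiar passage from dynamic programming to linear programming [15, 8].

**Lemma 5.1** *If $X$ has cost $m$, then $\operatorname{xc}(\operatorname{conv}X)=O(m)$. If $X$ consists of zero-one vectors, then every non-empty subset obtained by prescribing some coordinates has cost at most $m$.*

**Proof:** Give $X_m$ the load $y_m=1$. A sum hands its whole load to each of its two arguments. A union splits its load between them into two non-negative variable parts. For $j<m$, the load $y_j$ is the total handed to $X_j$. Map each solution to $\sum y_jx_j$, the sum being over the singletons $X_j=\{x_j\}$.

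Every element of $X$ is obtained, by counting how often each set is used in a derivation of it. Conversely, let a linear function have maximum $\mu_j$ on $X_j$. Handing on a load never increases the sum of the current loads weighted by the $\mu_j$. So the function is at most $\mu_m$ on the image. Hence the image is $\operatorname{conv}X$.

A subset as in the second claim is the set of maximizers of a linear function. A scheme for it results from keeping, in each union, only the arguments that attain the maximum. □

Let $P,Q,R\subseteq N$ be disjoint, and let $G$ be an undirected graph over $Q\cup R$ in which $Q$ is complete. The *contribution* of $G$ is the zero-one vector with

- $\mathsf a(i\to v)=1$ iff $i\in P$ and $v\in R$,
- $\mathsf c(S)=1$ iff $S=T\cup B$, where $B\subseteq P$ and $T$ is a complete set of $G$ meeting $R$.

By (1), the code of $H\in\mathcal H_k$ is the sum of the contributions of its components $K$, each taken with $R=K$, $Q=\emptyset$ and $P$ the parent set of $K$.

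Let $\mathcal A(P,Q,R)$ be the set of contributions of *chordal* graphs $G$. For disjoint $U,Y\subseteq N$, put $\mathcal B(U,\emptyset)=\{0\}$ and
$$\mathcal B(U,Y)=\bigcup_{\emptyset\ne K\subseteq Y}\ \bigcup_{P\subseteq(U\cup Y)\setminus K}\big(\mathcal B(U,Y\setminus K)+\mathcal A(P,\emptyset,K)\big).\tag{4}$$
Thus $\mathcal B(U,Y)$ describes all ways of dividing $Y$ into chordal components, with parent sets in $U\cup Y$, without creating a directed cycle. In particular, $\mathcal B(\emptyset,N)$ is the set of codes of $\mathcal H_n$.

The next lemma adapts the recursions of [12] and [11] to these codes.

**Lemma 5.2** *Every set $\mathcal A(P,Q,R)$ and $\mathcal B(U,Y)$ has cost $2^{O(n)}$.*

**Proof:** Clearly $\mathcal A(P,Q,\emptyset)=\{0\}$. We claim that, for $R\neq\emptyset$, the set $\mathcal A(P,Q,R)$ is the union of the sets

1. $\mathcal A(P,Q,R_1)+\mathcal A(P,Q,R\setminus R_1)$ for $\emptyset\ne R_1\subsetneq R$,
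2. $\mathcal A(P,Q\setminus\{i\},R)$ for $i\in Q$,
3. $\{x_v\}+\mathcal A(P,Q\cup\{v\},R\setminus\{v\})$ for $v\in R$, where $x_v\in\mathcal A(P,Q,\{v\})$ is the contribution of the complete graph.

Each of these is contained in $\mathcal A(P,Q,R)$, by gluing along complete sets. Conversely, let $G$ be chordal. Case 1 applies if $G_R$ is disconnected, and case 2 applies if some $i\in Q$ has no neighbour in $R$.

Otherwise, take a perfect ordering starting with $Q$, and let $v$ be the first node of $R$. Suppose that $i\in Q$ is not adjacent to $v$. On a shortest path from $i$ to $v$ through $R$, the latest node is an inner node with two non-adjacent earlier neighbours. This is impossible, so case 3 applies.

The recursion decreases $(|R|,|Q|)$ lexicographically. Together with (4), it has $2^{O(n)}$ terms in all. □

### 5.2 Graphs with long cycles only

In this section $0.95n\le k<n$, so that $s\ge1$ and $k\ge19s$.

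**Definition 5.1** A *ring* on $Z\subseteq N$ consists of a partition $Y_1,\dots,Y_m$ of $Z$, nodes $b_i\in Y_i$ and integers $\ell_i$ such that
$$1\le\ell_i\le|Y_i|\le4s,\qquad \ell_1+\dots+\ell_m>k.$$
Put $b_0=b_m$. Note that $m\ge4$. A ring is filled with *beads* in one of two ways.

- In a *directed ring* with outer set $U$, bead $i$ is a member of $\mathcal B(U\cup\{b_{i-1}\},Y_i)$. Every directed path in it from $b_{i-1}$ to $b_i$ must have length at least $\ell_i$.
- In an *undirected ring* with *hub* $Q$ and parent set $P$, bead $i$ is a member of $\mathcal A(P,Q\cup\{b_{i-1}\},Y_i)$. In its graph, $b_i$ must be adjacent to all of $Q$, and every path from $b_{i-1}$ to $b_i$ avoiding $Q$ must have length at least $\ell_i$.

The *vector* of the ring is the sum of its beads. In the undirected case we add the member of $\mathcal A(P,\emptyset,Q)$ given by the complete graph. In the directed case we put $Q=\emptyset$.

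**Lemma 5.3** *The codes of graphs in $\mathcal H_k$ are exactly the members of $\mathcal B(\emptyset,N)$ and of the sets*
$$\mathcal B(\emptyset,U)+\{x\}+\mathcal B(N\setminus V,V).\tag{5}$$
*Here $N$ is the disjoint union of $U,Q,Z,V$, and $x$ is the vector of a ring on $Z$. The ring is either directed with outer set $U$, or undirected with hub $Q$ and parent set $P\subseteq U$.*

**Proof:** A member of (5) describes a hybrid graph $H$ satisfying (1). No pair of nodes receives two edges, because $m\ge4$. We first check that the vector is the code of $H$ and that $H\in\mathcal H_k$.

For a directed ring, the vector is the sum of the contributions of the components, and all components are chordal. A directed cycle lies in $Z$ but not within one $Y_i$. It therefore passes through all beads and has length at least $\sum\ell_i>k$.

For an undirected ring there is no directed cycle. Let $G$ be the union of the graphs of the beads. A complete set of $G$ not contained in $Q$ lies in bead $i$ and meets $Y_i$ for exactly one $i$. So the vector is again the code of $H$.

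Deleting any $b_j$ from $G$ leaves chordal graphs glued in a row along the complete sets $Q\cup\{b_i\}$. Hence a hole contains every $b_i$. It avoids $Q$, whose nodes are adjacent to all the $b_i$. So it passes through all beads and is longer than $k$.

Conversely, let $H\in\mathcal H_k\setminus\mathcal H_n$. We distinguish two cases.

**A.** *$H$ has a directed cycle.* Let $\Gamma$ be the directed graph whose vertices are the components of $H$, with $K\to K'$ if $K$ contains a parent of $K'$. By (1), every cycle of $\Gamma$ lifts to a directed cycle of $H$ of the same length. Let $C$ be a shortest cycle of $\Gamma$, of length $g>k$.

Fewer than $s$ vertices lie off $C$, so $\Gamma-C$ is acyclic. Every component of $H$ has at most $s$ nodes and is therefore chordal.

A *detour* is a directed path in $\Gamma$ from $x\in C$ to another vertex $y\in C$ with no inner vertex on $C$. Arrows of $C$ count as detours. A detour *covers* the segment of $C$ from $x$ to $y$ and *skips* the inner vertices of that segment. Since $C$ is shortest, it skips at most as many vertices as it has inner vertices.

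Suppose that detours from $x$ to $y$ and from $x'$ to $y'$ share an inner vertex. Then there are also detours from $x$ to $y'$ and from $x'$ to $y$. All four cover at most $s$ arrows, and $g>2s$. Hence, within a short segment of $C$, both $x$ and $x'$ precede both $y$ and $y'$. One of the four detours therefore covers everything that the original two cover.

It follows that a smallest family of detours skipping all the skipped vertices has disjoint interiors. So no more vertices are skipped than lie off $C$. (Vertices common to all cycles are studied more generally in [13].)

Let $b_1,\dots,b_m$, in cyclic order, be the vertices of $C$ that are never skipped and consist of a single node of $H$. Then $m\ge g-(n-g)$, so fewer than $2s$ other nodes exist. Every detour covers part of the segment from $b_{i-1}$ to $b_i$ for a unique $i$. Detours sharing an inner vertex have the same $i$. Let $Y_i$ be the union of the components on these detours, except $b_{i-1}$. Then $|Y_i|\le2s$.

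The $Y_i$ partition the set $Z$ of nodes in the strong component of $C$. Every arrow of $\Gamma$ within this strong component lies on a detour, so it leads from $Y_i\cup\{b_{i-1}\}$ into $Y_i$ for some $i$. Each $Y_i$ is too small to contain a directed cycle. Let $\ell_i$ be the length of the $i$-th segment of $C$. No directed path from $b_{i-1}$ to $b_i$ is shorter, and $\sum\ell_i=g>k$.

Finally, let $U$ be the union of the components not reachable from $C$, and put $V=N\setminus(U\cup Z)$. Parents of $U$ lie in $U$, and parents of $Z$ lie in $U\cup Z$. This gives (5).

**B.** *$H$ has no directed cycle.* Then some component $K$ has a hole. Put $G=H_K$, and let $C$ be a shortest hole of $G$, of length $g>k$. Fewer than $s$ nodes lie off $C$, so all other components are chordal. Order the components consistently with the arrows. Let $U$ and $V$ be the unions of those before and after $K$.

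Let $Q$ be the set of nodes of $G$ adjacent to all of $C$. It is complete, since $G$ has no hole of length 4.

For a connected set $W\subseteq K\setminus C$, we claim that the neighbours of $W$ on $C$ are consecutive. Otherwise the non-neighbours form at least two runs. The shortest run is bounded by two non-adjacent neighbours of $W$. Joining these by a shortest path through $W$ closes a hole of length at most $g/2+1+|W|\le n/2+s\le k$, a contradiction.

In particular, a node of $K\setminus(C\cup Q)$ has at most three neighbours on $C$. With more, it could replace the inner ones and produce a shorter hole. Let $b_1,\dots,b_m$, in cyclic order, be the nodes of $C$ with no neighbour in $K\setminus(C\cup Q)$. At most $4(s-1)$ other nodes exist, so $m\ge4$.

By the claim, the neighbours on $C$ of a connected component of $G-C-Q$ lie between two consecutive nodes $b_{i-1},b_i$. Let $Y_i$ consist of $b_i$, the nodes of $C$ strictly between $b_{i-1}$ and $b_i$, and the components attached to them. Put components with no neighbour on $C$ into $Y_1$.

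Then $|Y_i|\le4s$, and every edge of $G$ lies within some $Q\cup\{b_{i-1}\}\cup Y_i$. These sets have at most $k$ nodes, so they induce chordal graphs. Let $\ell_i$ be the distance from $b_{i-1}$ to $b_i$ within $Y_i\cup\{b_{i-1}\}$. The corresponding shortest paths together form a hole, so $\sum\ell_i>k$. This gives (5) again. □

### 5.3 The threshold

**Theorem 5.1** *For $k\ge0.95n$, the set of codes of $\mathcal H_k$ has cost $2^{O(n+s\log n)}$, and a scheme can be constructed in time $2^{O(n+s\log n)}$.*

**Proof:** For $s=0$ this is Lemma 5.2, so let $s\ge1$. The data specifying a set of beads are $U$ (or $P$ and $Q$), $Y_i$, $b_{i-1}$, $b_i$ and $\ell_i$. There are $2^{O(n)}$ choices.

The condition on path lengths holds iff some function
$$\varphi:Y_i\cup\{b_{i-1}\}\to\{0,\dots,\ell_i\},\qquad\varphi(b_{i-1})=0,\quad\varphi(b_i)=\ell_i,$$
increases by at most one along each arrow (directed case) or line (undirected case) within its domain. For necessity, take the distance from $b_{i-1}$, truncated at $\ell_i$.

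There are at most $(4s+1)^{4s}$ functions $\varphi$. For fixed $\varphi$, all requirements on the bead are prescriptions of coordinates. By Lemmas 5.1 and 5.2, all sets of beads can be generated at total cost $(4s+1)^{4s}\,2^{O(n)}$.

Now string the beads together, as in the recursion of Held and Karp [7]. Fix $U$ (or $P$ and $Q$) and $b_0$. Let $\mathcal S(X,b,\ell)$ be the set of sums of sequences of beads that start at $b_0$, end at $b$, have disjoint sets $Y_i$ with union $X$, and satisfy $\sum\ell_i=\ell$. Splitting off the last bead gives a recursion with $2^{O(n)}$ terms in all. The rings on $Z$ are given by the sets $\mathcal S(Z,b_0,\ell)$ with $\ell>k$. By Lemma 5.3, a further $2^{O(n)}$ unions and sums finish the scheme. □

Here is the main result.

**Theorem 5.2** *Let $e(n,k)$ be the extension complexity of either $\mathbf P_{n,k}$ or $\mathbf C_{n,k}$.*

(i) *For every fixed $k\ge3$, $e(n,k)=2^{\Theta(n^2)}$.*

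(ii) *For $0.95n\le k\le n$, $e(n,k)=2^{\Theta(n+(n-k)\log n)}$.*

(iii) *For any function $k=k(n)$ with $3\le k\le n$, one has $e(n,k)=2^{O(n)}$ iff $n-k=O(n/\log n)$.*

**Proof:** The lower bounds follow from Theorem 4.1. The upper bound in (i) holds because there are only $4^{\binom n2}$ hybrid graphs. The one in (ii) follows from Theorem 5.1 and Lemma 5.1.

In (iii), sufficiency follows from (ii). For necessity, $(\log k)/k\ge(\log n)/n$ gives $\lambda(n,k)\ge(n-k)\log n$ for every $k$. □

## 6 Running time

It remains to show that the hard objective functions come from actual scores.

### 6.1 Objectives given by the BIC score

Let $D$ be a database of $d$ records over binary variables. Let $I(T)$ be the Kullback–Leibler divergence of the empirical distribution on $T$ from the product of its one-dimensional marginals. By formulas (7) and (20)–(22) of [17], the objective given by the *Bayesian information criterion* (BIC) is $\sum_S r_D(S)\,\mathsf c(S)$, where
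$$r_D(S)=-\frac{\ln d}{2}+d\sum_{T\subseteq S,\ |T|\ge2}(-1)^{|S\setminus T|}\,I(T).\tag{6}$$

**Lemma 6.1** *Let $w$ be an integer vector with $|w(S)|\le M$, where $M\ge1$. In time $(2^nM)^{O(1)}$ one can construct a binary database $D$ such that, over any set of zero-one vectors, every maximizer of $r_D$ maximizes $w$.*

**Proof:** Let $d$ be a power of two of order $(2^nM)^A$, for a large constant $A$. For $|S|\ge2$, choose an integer multiple $\theta_S$ of $2^n/d$ within $2^n/d$ of
$$\sqrt{(\ln d+2w(S)/M)/d}.$$
Then $\varepsilon=\sum_S|\theta_S|=O(2^n\sqrt{(\ln d)/d})$ is at most $1/2$.

For $x\in\{\pm1\}^N$ put $u_T(x)=\sum_{S\subseteq T,\,|S|\ge2}\theta_S\prod_{i\in S}x_i$. Include the record $x$ exactly $2^{-n}d\,(1+u_N(x))$ times. These counts are non-negative integers with sum $d$, and all one-dimensional marginals are uniform. With $E$ denoting the uniform average,
$$I(T)=E\big[(1+u_T)\ln(1+u_T)\big]=\tfrac12\sum_{S\subseteq T,\ |S|\ge2}\theta_S^2+O(\varepsilon^3).$$
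Substituting into (6) gives
$$r_D(S)=w(S)/M+O\big(16^n(\ln d)^{3/2}d^{-1/2}\big).$$
For large $A$, we get $|Mr_D(S)-w(S)|<2^{-n}$ for all $S$. The total error in comparing two zero-one vectors is then below 1, while $w$ takes integer values. □

### 6.2 Consequences for the procedure

The *exponential time hypothesis* (ETH) implies that satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ [9].

The *pruning* of § 7.2 in [17] works as follows. A parent set $B$ of a node $i$ is *redundant* if a proper subset of $B$ has a higher local score. The component $\mathsf c(S)$ may be fixed to zero if, for every $i\in S$, all parent sets of $i$ containing $S\setminus\{i\}$ are redundant.

**Theorem 6.1** *Let $k=k(n)$ be computable in time $2^{O(n)}$. Consider the $k$-truncated problem for the BIC score of a binary database of length $d$.*

(i) *If $n-k=O(n/\log n)$, it is solvable in time $(2^nd)^{O(1)}$.*

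(ii) *If $(n-k)(\log n)/n\to\infty$, it is not solvable in time $(2^nd)^{O(1)}$, unless ETH fails.*

(iii) *If $k$ is fixed, it is not solvable in time $2^{o(n^2)}d^{O(1)}$, unless ETH fails.*

*Statements (ii) and (iii) remain true if the problem is pruned first.*

**Proof:** For (i), evaluate the scheme of Theorem 5.1, keeping one maximizer in each set. Comparisons can be made exactly, because $\exp(2r_D(S))$ is a rational number with $(2^nd)^{O(1)}$ bits.

For (ii) and (iii), take a formula with $\mu$ clauses. If $p\lfloor q/12\rfloor\ge\mu$, Lemma 4.1 encodes its assignments by a $(p,q,1)$-table $\mathcal X$. The number of satisfied clauses is linear on $\mathbf R(\mathcal X)$.

In (iii), Lemma 4.4 accommodates such a table in one frame with $n=O(\sqrt\mu)$ nodes.

In (ii), Lemma 4.4 accommodates $\Omega(n^{3/2})$ clauses on $n$ nodes when $k\le\sqrt n$. Lemma 4.5 accommodates $\Omega(s\log s)$ clauses when $k>\sqrt n$. Both numbers grow faster than $n$, so the least sufficient $n$ is $o(\mu)$. In Lemma 4.5 take the least sufficient $L$. Then $L^2=O(\mu/\log\mu)$, so there are $2^{o(\mu)}$ labellings to try.

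For each resulting set of rules, use Lemma 4.3 to express the number of satisfied clauses as a linear function of $\mathsf c$. Subtract a sufficiently large multiple of $\pi$. The resulting objective has integer coefficients of absolute value $2^{O(n)}$. If admissible valuations exist, its maximizers are the best of them.

Apply Lemma 6.1, which gives $d=2^{O(n)}$, and solve the truncated problem. The formula is satisfiable iff one of the solutions encodes a satisfying assignment. An algorithm with the excluded running time would decide this in total time $2^{o(\mu)}$.

As for pruning, consider an instance in which some admissible valuation satisfies the formula. An optimal graph $H$ is then directed, and its objective value is the sum of its local scores plus a constant. Deleting arrows keeps $H$ in $\mathcal H_k$, so none of its parent sets is redundant. Hence $H$ survives pruning, and every optimum of the pruned problem is an optimum of the original one. □

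**Remark** Our hard instances use large parent sets, and we do not determine the complexity under a fixed bound $t$ on the size of the sets $S$ with $\mathsf c(S)\ne0$. A reversal of the same kind does occur at $t=2$. There the complete problem asks for a maximum-weight forest and is solvable in polynomial time. The first iteration asks for a maximum-weight triangle-free subgraph, which is NP-hard [19]. We also leave open whether the bound of Theorem 4.1 is tight between the two ranges of Theorem 5.2 (i) and (ii).
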